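# Optimal Regret Bounds for Gaussian Process Optimization with Observation Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

In many black-box optimization tasks, evaluations inside an unknown region fail and return no value. If a ball of unknown radius $\eta$ around the optimum is feasible, the best known simple regret bound has order $\gamma_T/\sqrt T$, where $\gamma_T$ is the maximum information gain. In dimension $d$, this bound becomes informative only after about $\eta^{-2d}$ steps. We propose an algorithm, F-GP-Sweep, that attains regret $\tilde O(\sqrt{\gamma_T/T})$ after $O(\eta^{-d})$ steps for every Hölder continuous kernel. For an optimum on the boundary of the feasible region and $d\ge2$, it incurs an additional regret of $O(T^{-1/(d-1)})$. We prove that no algorithm avoids either cost. For Matérn kernels, we determine the sample complexity in both cases up to constant factors.

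## 1 Introduction

Gaussian process (GP) methods are a standard tool for optimizing expensive functions. In practice, an evaluation may produce nothing, because a simulator crashes or a material cannot be synthesized. Following Iwazaki, Takeno, Tanabe and Irie [7], we describe this by an unknown deterministic failure function $c:\mathcal X\to\{0,1\}$ and study the problem

$$x^*\in\arg\max_{x\in S_c}f(x),\qquad S_c=\{x\in\mathcal X\mid c(x)=0\}.\tag{1}$$

Every query uses one step, but only queries in $S_c$ return a noisy value of $f$.

The F-GP-UCB algorithm of [7] assumes only that a ball of radius $\eta$ around $x^*$ is feasible. Its regret bound [7, Theorem 4.2] is $\tilde O(\gamma_T/\sqrt T)$, whereas $\tilde O(\sqrt{\gamma_T/T})$ is achievable without failures [18]. Closing this gap is left open in [7, Appendix D], which identifies two obstacles. The search region must reopen because $\eta$ is unknown, and a point with a high posterior mean may be infeasible. A second open question [7, Appendix B] is whether the extra term $T^{-\alpha}$, $\alpha<1/d$, in the bound for boundary optima is necessary.

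**Our contribution.** We answer both questions. The table summarizes the results for Hölder kernels and $d\ge2$. The lower bounds hold for both the Gaussian and Matérn kernels, and tildes hide powers of $\ln T$.

| | F-GP-UCB [7] | This paper | Lower bound |
|---|---|---|---|
| Regret, interior optimum | $\tilde O(\gamma_T/\sqrt T)$ | $\tilde O(\sqrt{\gamma_T/T})$ | $\tilde\Omega(\sqrt{\gamma_T/T})$ [15, 5] |
| Steps until the bound is informative | $\eta^{-2d}$ at best | $O(\eta^{-d})$ | $\Omega(\eta^{-d})$ (Theorem 4.5) |
| Extra regret, boundary optimum | $O(T^{-\alpha})$, $\alpha<1/d$ | $O(T^{-1/(d-1)})$ | $\Omega(T^{-1/(d-1)})$ (Theorem 4.5) |

A single algorithm attains all three upper bounds without knowing $T$ or anything about $S_c$. For the Matérn kernel with smoothness $\nu$, a refinement removes the logarithmic gap. The number of queries necessary and sufficient for regret $\varepsilon$ with probability $1-\delta$ is then

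$$\Theta\big(\eta^{-d}+\varepsilon^{-2-d/\nu}\ln(1/\delta)\big)\quad\text{or}\quad\Theta\big(\varepsilon^{-(d-1)}+\varepsilon^{-2-d/\nu}\ln(1/\delta)\big)$$

in the interior and boundary cases, respectively. Appendix D gives nearly optimal cumulative regret bounds.

**Related work.** Without failures, the analysis of GP-UCB [16] was followed by nearly optimal algorithms based on variance thresholds [19], maximum variance reduction [18] and batched elimination [12]. Lower bounds appear in [15, 5, 14], and sharp estimates of $\gamma_T$ in [9]. From [19, 18] we take the principle that exploration should not depend on the noise. These algorithms assume that every chosen point can be observed.

With deterministic failures, Bachoc et al. [4] prove convergence without a rate. Stochastic failures, which form a different model, are treated in [8]. To our knowledge, the bounds of [7] have remained the best available for (1).

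Our sweeps resemble the use of chain decompositions in active monotone classification [17], and the exponent $d-1$ is familiar from active learning of Lipschitz boundaries [6]. Here, however, $S_c$ is arbitrary apart from one feasible set containing $x^*$. Our Matérn refinement uses local polynomial approximation [13], barycentric spanners [3], and multi-level tests similar to those for streaming best-arm identification [2, 10].

## 2 Preliminaries

**Problem setup.** Let $\mathcal X=[0,1]^d$. At step $t$, the learner chooses $x_t$ and sees $c(x_t)$. If $c(x_t)=0$, it also sees $y_t=f(x_t)+\xi_t$, where $\xi_t$ is conditionally $\sigma$-sub-Gaussian and $\sigma>0$. We assume that the maximum in (1) is attained. The maximizer need not be unique.

**Regret.** The estimated solution $\hat x_T$ has regret $r_T=f(x^*)-f(\hat x_T)$ if it is feasible. If it is infeasible or undefined, we set $r_T=f(x^*)-\min_{\mathcal X}f$.

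**Regularity assumptions for the objective function.** Let $k$ be a known continuous kernel with $k(x,x)\le1$, and let $\mathcal H_k$ be its reproducing kernel Hilbert space. We assume $\|f\|_{\mathcal H_k}\le B$, which implies $|f|\le B$. Write $d_k(x,x')=\|k(\cdot,x)-k(\cdot,x')\|_{\mathcal H_k}$. We call $k$ *Hölder* if $d_k(x,x')\le C\|x-x'\|_\infty^\theta$ for some $C,\theta>0$. The Gaussian kernel and all Matérn kernels are Hölder.

**Gaussian process modeling.** For successful inputs $Z=(z_1,\dots,z_m)$ with outputs $y$, let $K_Z=[k(z_i,z_j)]_{i,j}$ and $k_Z(x)=[k(x,z_i)]_i$. The posterior mean and variance are

$$\mu_Z(x)=k_Z(x)^\top(K_Z+\sigma^2I)^{-1}y,\qquad \sigma_Z^2(x)=k(x,x)-k_Z(x)^\top(K_Z+\sigma^2I)^{-1}k_Z(x).$$

Let $\gamma_{n;A}=\sup_{Z\in A^n}\frac12\ln\det(I+\sigma^{-2}K_Z)$ and $\gamma_n=\gamma_{n;\mathcal X}$. By [16, Lemmas 5.3 and 5.4], all $z_1,\dots,z_n\in A$ satisfy

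$$\sum_{i=1}^n\sigma^2_{(z_1,\dots,z_{i-1})}(z_i)\le C_1\gamma_{n;A},\qquad C_1=\frac2{\ln(1+\sigma^{-2})}.\tag{2}$$

Let $\mathcal P_n$ be the largest number of points of $\mathcal X$ with pairwise $d_k$-distances above $1/n$. Define

$$\Lambda_n=\min\{\gamma_{n;S_c},\ \ln(n\mathcal P_n)\},\qquad \beta_n(\delta)=B+3\sqrt{\Lambda_n+\ln(4/\delta)}.$$

The sequence $\Lambda_n$ is nondecreasing, and $\Lambda_n=O(\ln n)$ for Hölder kernels. The next lemma combines the confidence bounds of [1] and [18].

**Lemma 2.1.** *Let $Z$ consist of at most $n$ feasible inputs, with the inputs and their observation times fixed in advance. Fix $\lambda\ge n^{-1/2}$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $x$ with $\sigma_Z(x)\le\lambda$ satisfies $|\mu_Z(x)-f(x)|\le\beta_n(\delta)\lambda$.*

**Regularity assumptions for the failure function.** Let $N_{x;r}=\{x'\in\mathcal X\mid\|x'-x\|_\infty<r\}$. We consider the two assumptions of [7], with $\eta,\zeta\in(0,1]$.

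**Assumption 2.2** (Interior case). *$N_{x^*;\eta}\subset S_c$.*

**Assumption 2.3** (Boundary case). *There are a convex set $D\subset S_c$ and a point $\tilde x\in D$ such that $x^*\in D$ and $N_{\tilde x;\zeta}\subset D$.*

The second assumption is weaker, and it allows $x^*$ to lie on the boundary of $S_c$.

## 3 Proposed algorithm

**Philosophy of algorithm construction.** A success says nothing about the feasibility of nearby points, so we do not try to learn $S_c$. We instead arrange candidate points in ordered lists and abandon a list at its first failure. The number of lists then bounds the number of failures, however many points each list contains.

A *chain* is a finite sequence $(A_1,\dots,A_m)$ of subsets of $\mathcal X$, called blocks. Given a family of chains, a point $x$ is *reachable* if, for some chain and some $i$,

$$x\in A_i\quad\text{and}\quad A_1\cup\dots\cup A_i\subset S_c.$$

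The algorithm does not know which points are reachable, but it competes with all of them.

**Choice of chains.** Let $\bar d=\max\{d-1,1\}$. For $n\ge1$, the family $\mathcal C_n$ contains two kinds of chains.

- *Cells.* Divide $\mathcal X$ into $\lfloor n^{1/d}\rfloor^d$ congruent closed cubes. Each cube is a chain with one block.
- *Rays.* For $j\ge1$, let $m_j=\lfloor(n/(2d\,2^{j(d+1)}))^{1/\bar d}\rfloor$. If $m_j\ge1$, divide each of the $2d$ facets of $\mathcal X$ into $m_j^{d-1}$ congruent cubes. For each center $b$ of such a cube and each center $a$ of a dyadic cube of side $2^{-j}$ in $\mathcal X$, include the chain of singletons $\{a+(i/m_j)(b-a)\}$, $i=0,\dots,m_j$.

Scale $j$ contributes at most $2^{jd}\cdot2d\,m_j^{\bar d}\le2^{-j}n$ rays. Hence $|\mathcal C_n|\le2n$.

**Selection of $x_t$.** Queries are made in *sweeps*. A sweep maintains a target set $U$ and has an update rule that never enlarges $U$. It visits the chains in turn, and the blocks of each chain in order. At block $A_i$, it repeats the following while $U\cap A_i\neq\emptyset$:

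1. Query a point of $U\cap A_i$, chosen by a fixed rule.
2. If the query succeeds, apply the update rule. If it fails, abandon this chain and move to the next one.

We use two kinds of sweep.

- **Explore$(\lambda)$** starts with empty $Z$ and uses $U=\{x\mid\sigma_Z(x)>\lambda\}$. Each successful input is appended to $Z$. At the end, it returns $W=\{x\mid\sigma_Z(x)\le\lambda\}$ and the score $s$ obtained by clipping $\mu_Z$ to $[-B,B]$.
- **Climb$(W,s,\kappa)$** starts with $U=W$. After a success at $x$, it sets $U=\{x'\in W\mid s(x')>s(x)+\kappa\}$. It returns the last successful input, if there is one. The score $s$ stays fixed throughout.

---

**Algorithm 1** F-GP-Sweep

1. **for** epochs $j=0,1,2,\dots$ **do**
2. &emsp;Set $n=2^j$ and $\lambda_n=\sqrt{(1+C_1\gamma_n)/n}$, and use the chains $\mathcal C_n$.
3. &emsp;$(W,s)\leftarrow$ Explore$(\lambda_n)$.
4. &emsp;Output Climb$(W,s,2B/n)$.
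5. &emsp;Pad the epoch to $6n$ steps with queries whose results are ignored.
6. **end for**

---

**Algorithm estimated solution.** We let $\hat x_T$ be the output of the last epoch completed by step $T$. Whenever this output exists, it has been queried successfully and is therefore feasible.

## 4 Theoretical analysis

This section states the results. Their proofs are in Appendices A–C.

**Key of regret analysis.** The first lemma limits the failures of a sweep. The second shows that $\mathcal C_n$ makes a good point reachable.

**Lemma 4.1.** *A sweep has at most one failure per chain. If it has finitely many successes, it terminates, and its final target set contains no reachable point.*

**Lemma 4.2.** *Consider the family $\mathcal C_n$, and let $n_\zeta=2d(2/\zeta)^{d+1}$.*

1. *Under Assumption 2.2, $x^*$ is reachable if $n\ge(1+1/\eta)^d$.*
2. *Under Assumption 2.3, if $n\ge n_\zeta$, some reachable $x^\dagger$ satisfies $\|x^\dagger-x^*\|_\infty\le7\zeta^{-1}(n_\zeta/n)^{1/\bar d}$.*

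Thus $n$ rays achieve resolution $n^{-1/(d-1)}$ for $d\ge2$, while $n$ cells achieve only $n^{-1/d}$.

**Regret bound.** The following is our main theorem.

**Theorem 4.3.** *Fix $\delta\in(0,1)$, and define*

$$E_T=30\left(B+\sqrt{\Lambda_T+\ln\frac{4(\log_2T)^2}{\delta}}\right)\sqrt{\frac{1+C_1\gamma_T}{T}}.$$

*With probability at least $1-\delta$, Algorithm 1 satisfies the following.*

1. *Under Assumption 2.2, for all $T\ge24(1+1/\eta)^d$, the point $\hat x_T$ exists and $r_T\le E_T$.*
2. *Suppose that Assumption 2.3 holds and that $f$ is $L$-Lipschitz for $\|\cdot\|_\infty$. For all $T\ge24n_\zeta$, the point $\hat x_T$ exists and*

$$r_T\le E_T+\frac{7L}{\zeta}\left(\frac{24n_\zeta}{T}\right)^{1/\bar d}.$$

For fixed $B,\sigma,\delta$, part 1 improves [7, Theorem 4.2] in two ways.

- *Rate.* The leading term in [7] has order $\sqrt{\gamma_T\gamma_{T;S_c}/T}$. Ours is never of larger order, because $\Lambda_T\le\gamma_{T;S_c}$, and $\gamma_{T;S_c}=\Omega(\ln T)$ unless $k$ vanishes on $S_c$. For Hölder kernels, $E_T=O(\sqrt{\gamma_T\ln T/T})$. For Matérn kernels, $\gamma_T=\Theta(T^{d/(2\nu+d)})$ [9], so $E_T\to0$ for every $\nu>0$. The earlier bound requires $\nu>d/2$ for convergence.
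- *Dependence on $\eta$.* With the parameters of F-GP-UCB fixed, its bound starts at order $\eta^{-d/(1-d\alpha)}$ steps and contains a term of order $\eta^{-1/\alpha}/T$. One of the exponents $d/(1-d\alpha)$ and $1/\alpha$ is always at least $2d$. Our bound starts at order $\eta^{-d}$ steps and has no further dependence on $\eta$.

**The case of Matérn kernels.** A refinement with three sweeps removes all logarithmic factors in $T$.

**Theorem 4.4.** *Let $k$ be a Matérn kernel with $\nu>0$. For every $T$ and $\delta\in(0,1/4]$, there is an algorithm that knows neither $\eta$ nor $\zeta$ and satisfies each of the following with probability at least $1-\delta$.*

1. *Under Assumption 2.2, if $T\ge24(1+1/\eta)^d$, then $r_T\le C(\ln(1/\delta)/T)^{\nu/(2\nu+d)}$.*
2. *Under Assumption 2.3, $r_T\le C_\zeta\big[(\ln(1/\delta)/T)^{\nu/(2\nu+d)}+T^{-1/\bar d}\big]$.*

*Here $C$ depends only on $d,k,B,\sigma$, and $C_\zeta$ depends also on $\zeta$.*

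**Lower bounds.** Take the noise to be independent $\mathcal N(0,\sigma^2)$. Let $T_{\rm int}$ be the least $T$ for which some algorithm achieves $r_T\le\varepsilon$ with probability at least $1-\delta$ on every instance satisfying Assumption 2.2. Define $T_{\rm bd}$ in the same way for Assumption 2.3. The algorithms may be randomized and may know $\eta$ and $\zeta$.

**Theorem 4.5.** *Let $k(x,x')=\psi(\|x-x'\|_2)$, where $\psi(0)=1$ and $\psi'$ is continuous and negative on $(0,\infty)$. This includes the Gaussian and Matérn kernels. There are $c_1,\varepsilon_*>0$, depending only on $d,k,B$, such that the following hold for $\varepsilon\le\varepsilon_*$ and $\delta\le1/4$.*

1. *$T_{\rm int}+1\ge c_1\eta^{-d}$.*
2. *If $d\ge2$ and $\zeta\le1/(8\sqrt d)$, then $T_{\rm bd}+1\ge c_1\varepsilon^{-(d-1)}$. This holds even if $f$ is known.*

**Corollary 4.6.** *For a Matérn kernel, sufficiently small $\varepsilon$, $\delta\le1/4$, $\eta\in(0,1]$ and fixed $\zeta\le1/(8\sqrt d)$,*

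$$T_{\rm int}=\Theta\big(\eta^{-d}+\varepsilon^{-2-d/\nu}\ln(1/\delta)\big),\qquad T_{\rm bd}=\Theta\big(\varepsilon^{-(d-1)}+\varepsilon^{-2-d/\nu}\ln(1/\delta)\big).$$

*The implied constants do not depend on $\varepsilon$, $\delta$ or $\eta$.*

The cost of failures is therefore additive. At fixed confidence, a boundary optimum worsens the Matérn rate exactly when $\nu(d-3)>d$. For the Gaussian kernel, Theorems 4.3 and 4.5 show that the optimal boundary regret is $\Theta(T^{-1/(d-1)})$ for $d\ge4$, while $\tilde O(T^{-1/2})$ remains achievable for $d\le3$.

## 5 Practical considerations

**Computation.** A sweep inspects one cube or one point at a time. It does not need to decide whether a union of neighborhoods covers $\mathcal X$, as F-GP-UCB does. Our analysis assumes that the search within a cube is exact.

**Selection of $\lambda_n$.** Any nondecreasing upper bound on $\gamma_n$ can replace it in both the algorithm and $E_T$. In the interior case, no such bound is needed. Drop the rays, and explore by maximizing $\sigma_Z$ over the union of the cells that contain no failure from this epoch. Stop after $n$ successes or when no cell remains, and let $W$ be the final union. The successive maxima are nonincreasing, so (2) gives $\sigma_Z^2\le C_1\gamma_{n;S_c}/n$ on $W$. The proof of Theorem 4.3(1) then applies with $\gamma_{T;S_c}$ in place of $\gamma_T$.

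## 6 Conclusions

We showed that deterministic failures delay the nearly optimal regret rate by order $\eta^{-d}$ steps for an interior optimum, and add order $T^{-1/(d-1)}$ regret for a boundary optimum. Both costs are unavoidable. The resulting sample complexities are tight up to constants for Matérn kernels. Logarithmic gaps remain for other kernels, and we have not determined the optimal dependence on $\zeta$. Empirical evaluation is left for future work.

# A Proofs of the general regret bound

## A.1 Preliminaries for proofs

*Proof of Lemma 2.1.* First suppose $\Lambda_n=\gamma_{n;S_c}$. With regularization parameter $\sigma^2$, [1, Theorem 3.11] states that, with probability at least $1-\delta$, all $x$ satisfy

$$|\mu_Z(x)-f(x)|\le\sigma_Z(x)\Big(B+\sqrt{\ln\det(I+\sigma^{-2}K_Z)+2\ln(1/\delta)}\Big).$$

The log-determinant is at most $2\gamma_{n;S_c}$, which proves the claim in this case.

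Now suppose $\Lambda_n=\ln(n\mathcal P_n)$. Let $w(x)=(K_Z+\sigma^2I)^{-1}k_Z(x)$, and let $\xi$ be the noise vector. Expanding the square gives

$$\sigma_Z^2(x)=\Big\|k(\cdot,x)-\sum_iw_i(x)k(\cdot,z_i)\Big\|_{\mathcal H_k}^2+\sigma^2\|w(x)\|_2^2.$$

On $W=\{x\mid\sigma_Z(x)\le\lambda\}$, we therefore have

$$|\mu_Z(x)-f(x)|\le B\lambda+|w(x)^\top\xi|,\qquad \sigma\|w(x)\|_2\le\lambda.$$

The linear map that sends $k(\cdot,x)$ to $w(x)$ has singular values of the form $u/(u^2+\sigma^2)\le1/(2\sigma)$. Thus $\|w(x)-w(x')\|_2\le d_k(x,x')/(2\sigma)$.

Take a $1/n$-net of $(W,d_k)$ consisting of at most $\mathcal P_n$ points of $W$. The weights are deterministic, so sub-Gaussian tail bounds apply. With probability at least $1-\delta$,

$$|w(x')^\top\xi|\le\lambda\sqrt{2\ln(4\mathcal P_n/\delta)}\ \text{ for all net points }x',\qquad \|\xi\|_2\le\sigma\sqrt{2n\ln(4n/\delta)}.$$

On this event, every $x\in W$ satisfies

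$$|w(x)^\top\xi|\le\lambda\sqrt{2\ln(4\mathcal P_n/\delta)}+\frac{\sqrt{2\ln(4n/\delta)}}{2\sqrt n}\le3\lambda\sqrt{\ln(4n\mathcal P_n/\delta)}.\qquad\square$$

*Proof of Lemma 4.1.* A chain is abandoned at its first failure. This gives the failure count and termination. Suppose that $x\in A_i$ and $A_1\cup\dots\cup A_i\subset S_c$. No query in these blocks fails, so the sweep arrives at $A_i$ and leaves it only when $U\cap A_i=\emptyset$. At that time $x\notin U$, and $U$ never grows afterwards. $\square$

*Proof of Lemma 4.2.* For part 1, we have $\lfloor n^{1/d}\rfloor>1/\eta$. A cell containing $x^*$ thus has side less than $\eta$ and lies in $N_{x^*;\eta}\subset S_c$.

For part 2, choose $j\ge1$ with $\zeta/2\le2^{-j}<\zeta$. Then

$$m:=m_j\ge\lfloor(n/n_\zeta)^{1/\bar d}\rfloor\ge\tfrac12(n/n_\zeta)^{1/\bar d},$$

and in particular $m\ge1$. Let $a$ be the center of a dyadic cube of side $2^{-j}$ containing $\tilde x$. With $r=2^{-j-1}\ge\zeta/4$, we have $a+[-r,r]^d\subset N_{\tilde x;\zeta}\subset D$.

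Write $x^*=a+t^*(b^*-a)$ with $b^*\in\partial\mathcal X$ and $t^*\in[0,1]$. Some ray from $a$ has an endpoint $b$ with $\|b-b^*\|_\infty\le h:=1/(2m)$. Let $\tau_0=\max\{0,1-h/r\}$. For $\tau\in[0,\tau_0]$, consider

$$x(\tau):=a+\tau t^*(b-a)=\tau x^*+(1-\tau)\Big[a+\frac{\tau t^*}{1-\tau}(b-b^*)\Big].$$

The bracketed point lies in $a+[-r,r]^d$, because either $\tau=0$ or $h/(1-\tau)\le r$. By convexity, $x(\tau)\in D$. Hence every point of this ray whose index satisfies $i/m\le\tau_0t^*$ is reachable.

The last such point $x^\dagger$ is within $2h$ of $x(\tau_0)$. Moreover, $\|x(\tau_0)-x^*\|_\infty\le(1-\tau_0)+h\le h/r+h$. Therefore

$$\|x^\dagger-x^*\|_\infty\le h(4/\zeta+3)\le7h/\zeta\le7\zeta^{-1}(n_\zeta/n)^{1/\bar d}.\qquad\square$$

**Lemma A.1.** *Let $s:W\to[-B,B]$. Climb$(W,s,\kappa)$ has at most $\lceil2B/\kappa\rceil$ successes. If $W$ contains a reachable point $x^\dagger$, it returns $\hat x\in W\cap S_c$ with $s(\hat x)\ge s(x^\dagger)-\kappa$.*

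*Proof.* The scores of consecutive successes increase by more than $\kappa$, which gives the count. The point $x^\dagger$ belongs to the initial target set but, by Lemma 4.1, not to the final one. Hence some query succeeded, and the last success $\hat x$ satisfies $s(x^\dagger)\le s(\hat x)+\kappa$. $\square$

## A.2 Proof of Theorem 4.3

Consider epoch $j$, with $n=2^j$. If Explore had $n$ successes, their variances at the time of selection would sum to more than $n\lambda_n^2>C_1\gamma_n$, contradicting (2). Climb has at most $n$ successes by Lemma A.1. Each sweep has at most $2n$ failures, so the epoch fits into $6n$ steps. By Lemma 4.1, $W$ contains every reachable point.

The queries of Explore depend only on $k$, $c$ and the parameters. Because of the padding, their times are deterministic too. Apply Lemma 2.1 with $\delta_j=\delta/((j+1)(j+2))$. Clipping does not increase the error, so with probability at least $1-\delta$, every epoch satisfies

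$$|s-f|\le\beta_n(\delta_j)\lambda_n\quad\text{on }W.$$

On this event, Lemma A.1 and $1/n\le\lambda_n$ give, for every reachable $x^\dagger$,

$$f(x^\dagger)-f(\hat x)\le2\beta_n(\delta_j)\lambda_n+\frac{2B}n\le\Big(4B+6\sqrt{\Lambda_n+\ln(4/\delta_j)}\Big)\lambda_n.\tag{3}$$

Epoch $j$ ends at step $6(2n-1)$. The last epoch completed by step $T\ge6$ therefore has $T/24<n\le T/6$. It follows that $\lambda_n\le5\sqrt{(1+C_1\gamma_T)/T}$ and $j+2\le\log_2T$. The right side of (3) is thus at most $E_T$.

For part 1, Lemma 4.2(1) allows us to take $x^\dagger=x^*$. For part 2, take $x^\dagger$ from Lemma 4.2(2) and use $f(x^*)-f(x^\dagger)\le L\|x^*-x^\dagger\|_\infty$. $\square$

# B Proof of Theorem 4.4

In this appendix, $C$ denotes constants that depend only on $d,k,B,\sigma$ and may change between occurrences.

## B.1 Local polynomial approximation

**Lemma B.1.** *Let $q=\lfloor\nu\rfloor$. On any cube of side $h\le1$ in $\mathcal X$, some polynomial of degree at most $q$ approximates $f$ uniformly within $Ch^\nu$. Moreover, if $0<\theta\le1$ and $\theta<\nu$, then $|f(x)-f(x')|\le C_\theta\|x-x'\|_\infty^\theta$, where $C_\theta$ may also depend on $\theta$.*

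*Proof.* By the Fourier description of the Matérn space [11, Section 2], $f$ extends to $\mathbb R^d$ as

$$f(x)=\int F(\omega)e^{i\omega^\top x}d\omega,\qquad \int|F(\omega)|^2(1+|\omega|^2)^{\nu+d/2}d\omega\le C.$$

By Cauchy–Schwarz, the frequencies $|\omega|>1/h$ contribute at most $C(\int_{|\omega|>1/h}|\omega|^{-2\nu-d}d\omega)^{1/2}\le Ch^\nu$. Replace the remaining part by its Taylor polynomial of degree $q$ at the center of the cube. Since $q+1>\nu$, the error is at most

$$C\int_{|\omega|\le1/h}|F(\omega)|(h|\omega|)^{q+1}d\omega\le Ch^{q+1}\Big(\int_{|\omega|\le1/h}|\omega|^{2q+2-2\nu-d}d\omega\Big)^{1/2}\le Ch^\nu.$$

The second claim follows from $|e^{iu}-1|\le2|u|^\theta$ and Cauchy–Schwarz, because $\int|\omega|^{2\theta}(1+|\omega|^2)^{-\nu-d/2}d\omega<\infty$. $\square$

## B.2 The refined algorithm

**Lemma B.2.** *Fix $n\ge1$, $\varepsilon\in(0,1/2]$ and $\delta\in(0,1/4]$. There is a procedure with at most $6n$ failures that has the following property. For any fixed $x^\dagger$ reachable in $\mathcal C_n$, with probability at least $1-5\delta$, it makes at most $C_2\varepsilon^{-2-d/\nu}\ln(1/\delta)$ successful queries and returns a feasible $\hat x$ with $f(\hat x)\ge f(x^\dagger)-C\varepsilon$. The constant $C_2$ depends only on $d,k,B,\sigma$.*

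*Proof.* By Lemma B.1, we can partition $\mathcal X$ into $M\le C\varepsilon^{-d/\nu}$ congruent cubes $Q$, on each of which $f$ is within $\varepsilon$ of a polynomial of degree at most $q$. Shared faces are assigned arbitrarily. Let $p=\binom{d+q}{d}$. For $x\in Q$, let $\phi(x)\in[0,1]^p$ list the monomials of degree at most $q$, after $Q$ is rescaled to the unit cube. Then, for some $w_Q\in\mathbb R^p$,

$$|f(x)-w_Q^\top\phi(x)|\le\varepsilon\qquad(x\in Q).$$

These polynomials are bounded by $B+1$ on their cubes. By equivalence of norms, $\|w_Q\|_\infty\le C_3$ for a known constant $C_3\ge1$.

**Step 1: finding feasible interpolation points.** For each $Q$, keep a set $V_Q\subset\mathbb R^p$. Initially it consists of the $p$ coordinate vectors multiplied by $\varepsilon/C_3$, which we call artificial vectors. Let $\Pi_Q=\operatorname{conv}(\pm V_Q)$. Run a sweep with

$$U=\bigcup_Q\{x\in Q\mid\phi(x)\notin3\Pi_Q\},$$

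adding $\phi(x)$ to $V_Q$ after a success at $x\in Q$.

If $y\notin3\Pi_Q$, then $(y+\Pi_Q)/2$ is disjoint from $\Pi_Q$, since otherwise $y\in2\Pi_Q-\Pi_Q=3\Pi_Q$. Both sets lie in the enlarged hull. Each success in $Q$ therefore multiplies the volume of $\Pi_Q$ by at least $1+2^{-p}$. This volume starts at $(2\varepsilon/C_3)^p/p!$ and never exceeds $2^p$. The sweep thus has at most $CM\ln(1/\varepsilon)$ successes. Let $W$ be the complement of its final target set. The set $W$ is deterministic, and $x^\dagger\in W$ by Lemma 4.1.

In each $V_Q$, choose $\phi_1,\dots,\phi_p$ with the largest absolute determinant. By Cramer's rule, every vector of $V_Q$ has coordinates in $[-1,1]$ in this basis. Hence, for $x\in W\cap Q$,

$$\phi(x)=\sum_{i=1}^pa_i(x)\phi_i,\qquad|a_i(x)|\le3.$$

Set $f_i=0$ if $\phi_i$ is artificial. Otherwise $\phi_i=\phi(z_i)$ for a known feasible point $z_i\in Q$, and we set $f_i=f(z_i)$. In both cases $|f_i-w_Q^\top\phi_i|\le\varepsilon$. The function $g(x)=\sum_ia_i(x)f_i$ therefore satisfies

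$$|g-f|\le\rho\varepsilon\ \text{ on }W,\qquad\rho=3p+1.\tag{4}$$

**Estimates at several levels.** Let $\bar\ell=\max\{1,\lceil\log_{64}M\rceil\}$, and let $\varepsilon_\ell=2^{-\ell}\varepsilon$ for $0\le\ell\le\bar\ell$. To *draw level $\ell$ in $Q$*, take

$$N_\ell=\big\lceil18p^2\sigma^2\varepsilon_\ell^{-2}\ln(2p\,64^\ell/\delta)\big\rceil$$

fresh observations at each $z_i$. These queries never fail. Define $g_\ell$ on $W\cap Q$ by replacing each $f(z_i)$ in $g$ by its sample mean. Each level is drawn at most once per cube and is then stored.

Conditionally on the history before the draw, a sub-Gaussian tail bound gives, for $u\ge1$,

$$\Pr\Big(\sup_{W\cap Q}|g_\ell-g|>u\varepsilon_\ell\Big)\le2p\Big(\frac{\delta}{2p\,64^\ell}\Big)^{u^2}.\tag{5}$$

Call $(Q,\ell)$ *bad* if it is drawn and its error exceeds $\varepsilon_\ell$ somewhere on $W\cap Q$. By (5), this has probability at most $\delta64^{-\ell}$.

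**Step 2: a coarse solution.** Draw level 0 in every cube, and let $s$ be $g_0$ clipped to $[-B,B]$. Set $\hat x=$ Climb$(W,s,\varepsilon)$. Let $H=\rho+\sqrt{1+\ln M}$, and initialize a benchmark $v=s(\hat x)-H\varepsilon$.

By (4), (5) with $u^2=1+\ln M$, and a union bound, $|s-f|\le H\varepsilon$ on $W$ with probability at least $1-\delta$. On this event, Lemma A.1 gives

$$f(\hat x)\ge v,\qquad f(x^\dagger)\le v+(2H+1)\varepsilon.\tag{6}$$

**Step 3: refinement.** Say that $x\in W$ *passes level $\ell$* if $g_\ell(x)>v+\varepsilon+3\varepsilon_\ell$. Run a third sweep. Its target set consists of the points of $W$ that pass all levels drawn so far in their cube. After a success at $x$, draw the missing levels in its cube in increasing order, until one of the following happens.

- *Rejection:* $x$ does not pass the level just drawn.
- *Acceptance:* all levels up to $\bar\ell$ have been drawn, and $x$ passes them. In this case, set $\hat x\leftarrow x$ and $v\leftarrow v+\varepsilon$.

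Stop early if there have been $J=\lceil2H+1\rceil$ acceptances.

The target set never grows, since $v$ only increases and levels are only added. Each pair $(Q,\ell)$ causes at most one rejection, so the sweep terminates. The three sweeps together have at most $6n$ failures.

**Accuracy.** With probability at least $1-3\delta$, no pair $(Q,\bar\ell)$ is bad and no level in the cube of $x^\dagger$ is bad. Indeed, $M64^{-\bar\ell}\le1$ and $\sum_\ell64^{-\ell}\le2$. Assume this event and (6).

An accepted point satisfies $g(x)>v+\varepsilon$ before $v$ is raised. By (4) and (6), the inequality $f(\hat x)\ge v-\rho\varepsilon$ therefore holds throughout.

If the sweep stops early, then $v\ge f(x^\dagger)$ by (6). Otherwise, by Lemma 4.1, there is at the end a drawn level $\ell$ that $x^\dagger$ does not pass. Then $g(x^\dagger)\le v+\varepsilon+4\varepsilon_\ell\le v+5\varepsilon$. In both cases,

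$$f(x^\dagger)-f(\hat x)\le(5+2\rho)\varepsilon.$$

**Number of successful queries.** Let $N_*=\varepsilon^{-2}\ln(1/\delta)$. Steps 1 and 2 use at most $CMN_*$ successful queries. A test in Step 3 that ends at level $\ell$ costs at most

$$1+p\sum_{i\le\ell}N_i\le C4^\ell(\ell+1)N_*.$$

Since $4^{\bar\ell}\le4M^{1/3}$, all acceptances together cost at most $CM^{1/3}(1+\ln M)^{3/2}N_*\le CMN_*$.

Suppose that $x\in Q$ is rejected at level $\ell\ge1$. At that moment, it passes level $\ell-1$. If neither $(Q,\ell-1)$ nor $(Q,\ell)$ were bad, then

$$g_\ell(x)\ge g_{\ell-1}(x)-3\varepsilon_\ell>v+\varepsilon+3\varepsilon_\ell,$$

which contradicts the rejection. A rejection at $(Q,\ell)$ thus has probability at most $65\delta64^{-\ell}$. The expected total cost of rejections is at most

$$CMN_*\delta\sum_{\ell\ge1}(\ell+1)16^{-\ell}\le C\delta MN_*.$$

By Markov's inequality, this cost is at most $CMN_*$ with probability at least $1-\delta$. The exceptional probabilities sum to $5\delta$, and $MN_*\le C\varepsilon^{-2-d/\nu}\ln(1/\delta)$. $\square$

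## B.3 Completion of the proof

Since $r_T\le2B$, part 2 is trivial for $T<24n_\zeta$ if $C_\zeta$ is large enough. We may therefore assume $T\ge24n_\zeta$ in that part. Set

$$n=\lfloor T/12\rfloor\ge T/24,\qquad\varepsilon=\big(2C_2\ln(5/\delta)/T\big)^{\nu/(2\nu+d)}.$$

If $\varepsilon>1/2$, both claims follow from $r_T\le2B$. Otherwise, run the procedure of Lemma B.2 with confidence parameter $\delta/5$, and stop it at step $T$ if necessary. With probability at least $1-\delta$, it finishes with at most $T/2$ failures and $T/2$ successes, and

$$r_T\le f(x^*)-f(x^\dagger)+C\varepsilon.$$

Part 1 follows from Lemma 4.2(1).

For part 2, Lemmas 4.2(2) and B.1 give $f(x^*)-f(x^\dagger)\le C_\zeta T^{-\theta/\bar d}$. If $\nu>1$, take $\theta=1$. If $\nu\le1$, take $\theta=\nu d/(2\nu+d)<\nu$, for which $\theta/\bar d\ge\nu/(2\nu+d)$. $\square$

# C Proofs of the lower bounds

**Lemma C.1.** *Let $S_0,G_1,\dots,G_N$ be disjoint subsets of $\mathcal X$. Consider the instances $(f_i,S_0\cup G_i)$, where all $f_i$ agree on $S_0$. For every algorithm, some instance $i$ has $\Pr_i(\hat x_T\in G_i)\le(T+1)/N$.*

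*Proof.* Consider a reference run with feasible set $S_0$. Couple it with the run on instance $i$ by using the same noise and internal randomness. The runs agree until the first query in $G_i$. Hence the event $\{x_1,\dots,x_T,\hat x_T\}\cap G_i\ne\emptyset$ has the same probability in both runs. In the reference run, at most $T+1$ of these $N$ events occur. Averaging over $i$ proves the claim. $\square$

*Proof of Theorem 4.5.* For part 1, we may assume $\eta\le1/2$, since the claim is otherwise trivial for small $c_1$. Take $S_0=\emptyset$ and $N=\lfloor1/(2\eta)\rfloor^d\ge(4\eta)^{-d}$ disjoint balls $G_i=N_{o_i;\eta}$. Let $f_i=Bk(\cdot,o_i)$. This function has norm $B$ and unique maximizer $o_i$, so Assumption 2.2 holds. Any output outside $G_i$ has regret at least $B(1-\psi(1/2))$. For smaller $\varepsilon$, Lemma C.1 forces $T+1\ge3N/4$.

For part 2, let $o$ be the center of $\mathcal X$, and define

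$$f=-Bk(\cdot,o),\qquad S_0=\{x\mid\|x-o\|_2\le1/4\}.$$

For $h\in(0,1/8]$, choose points $z_1,\dots,z_N$ on the sphere of radius $1/4+h$ around $o$, with pairwise distances at least $8h$. A maximal such set has $N\ge c_dh^{-(d-1)}$ points, where $c_d>0$ depends only on $d$. Let

$$D_i=\operatorname{conv}\big(\{z_i\}\cup\{y\mid\|y-o\|_2\le1/8\}\big),\qquad G_i=D_i\setminus S_0.$$

A point of $D_i$ has the form $(1-\tau)z_i+\tau y$, and its distance from $o$ is at most $1/4+h-\tau(1/8+h)$. If it lies in $G_i$, then $\tau<8h$, so its distance from $z_i$ is at most $\tau/2<4h$. The sets $G_i$ are therefore disjoint.

The function $f$ increases strictly with the distance from $o$. Thus $z_i$ is its unique maximizer on $S_0\cup G_i$. Assumption 2.3 holds with $D=D_i$ and $\tilde x=o$, because $\zeta\sqrt d\le1/8$. Every point outside $G_i$, feasible or not, has regret at least $c_0h$, where

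$$c_0=B\min_{[1/4,\,3/8]}|\psi'|>0.$$

For $\varepsilon\le c_0/16$, take $h=2\varepsilon/c_0$. Lemma C.1 then gives $T+1\ge\frac34c_d(c_0/(2\varepsilon))^{d-1}$. $\square$

*Proof of Corollary 4.6.* The upper bounds follow by solving the bounds of Theorem 4.4 for $T$. When $d=1$, the term $\varepsilon^{-\bar d}$ is absorbed by $\varepsilon^{-2-d/\nu}$.

For the lower bounds, note that $S_c=\mathcal X$ satisfies both assumptions. In that case, [5, Theorem 1] states that, for $\delta<1/3$ and sufficiently small $\varepsilon$, regret $\varepsilon$ with probability $1-\delta$ requires

$$T=\Omega\big(\sigma^2\varepsilon^{-2}(B/\varepsilon)^{d/\nu}\ln(1/\delta)\big).$$

Combine this with Theorem 4.5, using that the larger of two bounds is at least half their sum. $\square$

# D Cumulative regret bound

Let $R_T$ be the sum of the regrets of $x_1,\dots,x_T$, with failures charged as in Section 2. We combine sweeps with elimination in the style of [12].

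**Theorem D.1.** *Fix $T\ge2$, $n\ge1$ and $\delta\in(0,1)$. Let $I=\lceil\log_2T\rceil$ and $\beta=\beta_{2T}(\delta/I)$, computed with $\ln(2T\mathcal P_{2T})$ in place of $\Lambda_{2T}$. There is an algorithm such that, for any $x^\dagger$ reachable in $\mathcal C_n$, with probability at least $1-\delta$,*

$$R_T\le8B(nI+1)+T\big(f(x^*)-f(x^\dagger)\big)+O\Big(\beta\sqrt{T(1+C_1\gamma_{2T})}\Big).$$

*Conversely, in the setting of Theorem 4.5(2), every algorithm has $\mathbb E R_T=\Omega(T^{1-1/d})$ on some instance.*

For Hölder kernels and sufficiently large $T$, Lemma 4.2 gives two consequences.

- Under Assumption 2.2, the choice $n=\lceil\sqrt T\rceil$ yields $R_T=\tilde O(\sqrt{T\gamma_T})$.
- Under Assumption 2.3, with $f$ Lipschitz and $d\ge2$, the choice $n=\lceil T^{1-1/d}\rceil$ yields $R_T=\tilde O(\sqrt{T\gamma_T}+T^{1-1/d})$.

Even without failures, the minimax expected cumulative regret is $\Omega(\sqrt{T\gamma_T/\ln T})$ for every nonconstant continuous kernel [14]. The first bound is therefore optimal up to logarithmic factors. So is the second, in the setting of Theorem 4.5(2), for the Gaussian kernel and for Matérn kernels with $\nu>1$.

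*Proof.* Start with $\mathcal X_1=\mathcal X$. In phase $i=1,\dots,I$, use the chains $\mathcal C_n$ together with one singleton chain for the output of each earlier phase. These extra chains never fail. Let $\lambda^{(i)}=\sqrt{(1+C_1\gamma_{2T})2^{-i}}$ and $e_i=\beta\lambda^{(i)}$, and proceed as follows.

1. Run Explore$(\lambda^{(i)})$ with its target set and output set intersected with $\mathcal X_i$. Call the result $(W_i,s_i)$.
2. Let $\hat x^{(i)}=$ Climb$(W_i,s_i,2B2^{-i})$.
3. Let $\mathcal X_{i+1}=\{x\in W_i\mid s_i(x)\ge s_i(\hat x^{(i)})-2e_i\}$.

After phase $I$, query $\hat x^{(I)}$ repeatedly. Only the first $T$ steps are executed.

As in Appendix A.2, phase $i$ has at most $2^{i+1}$ successes and $4n$ failures. Apply Lemma 2.1 conditionally on the history before each phase. With probability at least $1-\delta$, we have $|s_i-f|\le e_i$ on $W_i$ for all $i$. Assume this event.

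We claim that each $\mathcal X_i$ contains a reachable point $w_i$ with $f(w_i)\ge f(x^\dagger)$. Take $w_1=x^\dagger$. Given $w_i$, Lemma 4.1 shows that $w_i\in W_i$. If $w_i\in\mathcal X_{i+1}$, take $w_{i+1}=w_i$. Otherwise $f(\hat x^{(i)})>f(w_i)$, and we take $w_{i+1}=\hat x^{(i)}$. This proves the claim.

By Lemma A.1, every $x\in\mathcal X_{i+1}$ now satisfies

$$f(x)\ge s_i(\hat x^{(i)})-3e_i\ge f(w_i)-4e_i-2B2^{-i}\ge f(x^\dagger)-6e_i.$$

All failures and the successes of phase 1 cost at most $8B(nI+1)$. The remaining steps cost at most

$$T\big(f(x^*)-f(x^\dagger)\big)+6\sum_{i=2}^I2^{i+1}e_{i-1}+6Te_I.$$

Summing the geometric series proves the upper bound.

For the lower bound, use the construction of Theorem 4.5(2) with $h=T^{-1/d}/8$, so that $N=\Omega(T^{1-1/d})$. The reference instance $(f,S_0)$ also satisfies Assumption 2.3, and each failure on it costs $B(1-\psi(1/4))$. Let $p_i$ be the probability that $G_i$ is ever queried. By the coupling in Lemma C.1, $p_i$ is the same on the reference instance and on instance $i$.

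If $p_i\ge1/2$ for all $i$, the reference instance has at least $N/2$ failures in expectation. Otherwise, some instance $i$ has expected cumulative regret at least $Tc_0h/2$. Either case gives $\mathbb ER_T=\Omega(T^{1-1/d})$. $\square$
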